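\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Deviation Gains and Strong Equilibria for Stationary Dividend Policies under the Mean-Variance Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao, Li, Young, and Zou found weak equilibria for the singular dividend problem with drift $a$, volatility $b$, discount rate $\rho$, and mean-variance risk aversion $\gamma$. Their test lets a deviation of duration $\eps$ pay only $O(\eps)$ after an initial lump sum, and asks that it gain at most $o(\eps)$. We allow every adapted deviation and determine how far this test can be strengthened for stationary Markov policies, with no regularity assumed. If $\gamma\ge 2a/b^2$, immediate liquidation is the only equilibrium, and it is strong. If $\gamma<2a/b^2$, the equilibria are exactly the barrier policies that satisfy two explicit conditions. None of them is strong, and none exists if also $\gamma\ge 6\rho/a$. Except at one value of $\rho b^2/a^2$, the largest gain from deviating at an equilibrium barrier has exact order $\eps^{3/2}$. Moving the barrier like $\sqrt t$ achieves this order.

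\medskip
\noindent\textit{MSC2020 codes}: 93E20, 91A23, 91G50, 60J60

\medskip
\noindent\textit{Keywords}: Dividend problem, mean-variance criterion, singular control, strong equilibrium, lower bound
\end{abstract}

\section{Introduction}

De Finetti's problem \cite{dF} asks how a company should release its surplus to shareholders when paying early brings ruin closer. Cao, Li, Young, and Zou \cite{CLYZ} study a version in which the shareholders also dislike risk. The surplus is a Brownian motion with drift $a>0$ and volatility $b>0$, and dividends form a singular control. If $Y$ is the total paid until ruin, discounted at rate $\rho>0$, the manager's objective is the mean-variance (MV) criterion $\E(Y)-\frac\gamma2\V(Y)$, with $\gamma>0$.

This criterion is time-inconsistent, so \cite{CLYZ} look for equilibria in the sense of Bj\"ork and Murgoci \cite{BM}. They prove that immediate liquidation is an equilibrium when $\gamma\ge 2a/b^2$. They also prove that a barrier strategy is one when $\gamma$ is small and its value function is strictly concave below the barrier. They leave open both the intermediate values of $\gamma$ and the study of strong equilibria.

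Their equilibrium test is weak in two respects. First, a deviation of duration $\eps$ may be profitable, provided that it gains $o(\eps)$. Second, after an initial lump sum, a deviation may pay only $O(\eps)$, although the barrier strategy itself pays an amount of order $\sqrt\eps$. We remove the restriction on deviations and ask how small the gain can be made. The candidates are all stationary Markov policies. They may combine lump sums, reflection, local-time payments, and unbounded rates, and we assume nothing about the smoothness of their value functions.

We obtain two main results. Theorem \ref{thm:gain} finds the order of the largest gain from deviating at an equilibrium barrier. It is exactly $\eps^{3/2}$, unless the barrier equals de Finetti's risk-neutral barrier. That exception can occur only when $2\rho b^2/a^2$ equals a universal constant $\nu_*\approx1.457$, and the gain is then exponentially small but still positive. Theorem \ref{thm:class} shows that liquidation and barrier policies are the only stationary Markov equilibria, so no other such policy can do better. Consequently, within this class, a strong equilibrium exists if and only if $\gamma\ge 2a/b^2$. For $6\rho/a\le\gamma<2a/b^2$, even a weak equilibrium fails to exist once all deviations are allowed.

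Both results come from one effect. By timing dividends according to the noise observed during the deviation, the manager can hedge part of the variance of $Y$. The hedge is worth order $\eps$ where the manager is indifferent about paying but a payment changes the mean. At a barrier, the effect of a payment on the mean vanishes linearly, and the hedge is worth order $\eps^{3/2}$.

Growth restrictions on deviations are common in time-inconsistent singular control; see Liang et al.\ \cite{LLY}, Y.~Cao et al.\ \cite{CGLL}, and, for the MV criterion, Liang et al.\ \cite{LLZ}. M.~Dai et al.\ \cite{DJJ} admit H\"older continuous deviations and compare the gain with a power of $\eps$ of exponent at most one. R.~Dai et al.\ \cite{DGLL} remove the $O(\eps)$ restriction under non-exponential discounting. Their objective has no variance term, and their conclusion is of first order. Necessary conditions are given in \cite{CGLL,DGLL,LLZ} for control laws defined by a waiting region and an action region, whereas we derive this structure from the equilibrium property. Bodnariu et al.\ \cite{BLR} show, again under non-exponential discounting, that an exploding control rate can be an equilibrium when reflection is not. In our setting, the hedge rules out this remedy.

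Strong equilibria were introduced by Huang and Zhou \cite{HZ}. He and Jiang \cite{HJ} show that they can fail to exist for regular controls, and Bayraktar et al.\ \cite{BWZ} study them for stopping problems. We know of no earlier result that decides their existence, or finds the exact order of the gain, for an MV singular control problem.

Section \ref{sec:model} sets up the model. Section \ref{sec:gain} bounds the gain against a barrier policy, and Section \ref{sec:eq} classifies the equilibria. Section \ref{sec:num} gives two examples, and Section \ref{sec:con} concludes.

\section{Model}\label{sec:model}

Let $B$ be a standard Brownian motion with augmented filtration $(\mathcal F_t)$, and set $W_t=at+bB_t$. A \emph{strategy} for the initial surplus $x\ge0$ is an adapted, non-decreasing, right-continuous process $D$ with $D_{0^-}=0$. We require that $D$ be constant after the ruin time $\tau=\inf\{t\ge0:x+W_t-D_t\le0\}$, and that the surplus $X_t=x+W_{t\wedge\tau}-D_t$ be non-negative. Strategies given by formulas are understood to stop at ruin. Define
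\[
Y=\int_{[0,\tau]}e^{-\rho t}\,dD_t,\qquad J(x;D)=\E(Y)-\frac\gamma2\V(Y).
\]
All moments of $Y$ are finite, because $D_t\le x+\sup_{s\le t}W_s$. The payoff from following $D$ and liquidating at time $t$ is the continuous process
\begin{equation}\label{eq:L}
L_t=\int_{[0,t]}e^{-\rho s}\,dD_s+e^{-\rho t}X_t
=x+\int_0^{t\wedge\tau}e^{-\rho s}\big((a-\rho X_s)\,ds+b\,dB_s\big).
\end{equation}

\begin{definition}\label{def:policy}
A (stationary Markov) \emph{policy} is a family $\Pi=(D^x)_{x\ge0}$ of strategies, jointly measurable in $x$ and the Brownian path, with the following restart property. For every $x$ and stopping time $\sigma$, on $\{\sigma<\infty\}$, the law of $(B_{\sigma+\cdot}-B_\sigma,\,D^x_{\sigma+\cdot}-D^x_{\sigma^-})$ given $\mathcal F_\sigma$ is that of $(B,D^y)$ with $y=X_{\sigma^-}$. The same holds with $D^x_\sigma$ and $X_\sigma$ in place of $D^x_{\sigma^-}$ and $X_{\sigma^-}$.
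\end{definition}

For a given policy, let $G(x)$, $H(x)$, and $S(x)$ be the mean, second moment, and variance of $Y$ under $D^x$, and let $V=G-\frac\gamma2S$. We also write
\[
g(x)=G(x)-x,\qquad w(x)=V(x)-x,\qquad m=a+\rho G-2\rho V.
\]
By \eqref{eq:L}, $g\le a/\rho$.

\begin{definition}\label{def:eq}
Given a policy $\Pi$ and any strategy $D$, let $D^\eps$ follow $D$ on $[0,\eps)$ and then follow $\Pi$ from $X_{\eps^-}$. The \emph{gain} and the \emph{largest gain} are
\[
\Delta_\eps(x;D)=J(x;D^\eps)-V(x),\qquad R_\eps(x)=\sup_D\Delta_\eps(x;D).
\]
For $p\ge1$, $\Pi$ is an \emph{equilibrium of order $p$} if $\limsup_{\eps\downarrow0}\eps^{-p}\Delta_\eps(x;D)\le0$ for all $x$ and $D$. An \emph{equilibrium} is one of order $1$. We call $\Pi$ a \emph{strong equilibrium} if, for all $x$ and $D$, $\Delta_\eps(x;D)\le0$ for all sufficiently small $\eps$.
\end{definition}

\begin{remark}\label{rem:def}
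Order $1$ is the test in \cite[Definition 2.2]{CLYZ}, applied to every adapted deviation. Thus, an equilibrium in our sense passes their test. Our non-existence results do not settle their open question for their smaller class of deviations. They also do not cover policies that depend on time or on the past.
\end{remark}

Conditioning on $\mathcal F_\eps$ and using $\frac\gamma2S=g-w$, we obtain
\begin{equation}\label{eq:J}
J(x;D^\eps)=\E(\Gamma)-\frac\gamma2\V(\Gamma)-e^{-2\rho\eps}\,\E\big[(g-w)(X_{\eps^-})\big],
\qquad \Gamma=L_\eps+e^{-\rho\eps}g(X_{\eps^-}).
\end{equation}
We call $D$ \emph{small} if it is continuous and $\|D_\eps\|_{L^n}=O(\sqrt\eps)$ for every $n$. Under a small strategy, the surplus leaves a fixed neighborhood of $x>0$ by time $\eps$ with probability $O(\eps^n)$ for every $n$. We may therefore ignore that event, and ruin, in expansions.

The \emph{barrier policy} $\Pi_u$ pays $D_t=\sup_{s\le t}(x+W_s-u)^+$; thus, $\Pi_0$ is immediate liquidation. Let
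\[
\mM f=af'+\tfrac12b^2f'',\qquad \alpha=a/b^2,\qquad k_j=\sqrt{\alpha^2+2j\rho/b^2},\qquad \phi_j(x)=e^{-\alpha x}\sinh(k_jx).
\]
Suppose the surplus is reflected at $u$ and nothing is paid on an interval just below $u$. Then It\^o's formula gives, on that interval (see \cite{GS} and \cite[Sections 3 and 4]{CLYZ}),
\begin{equation}\label{eq:bvp}
\mM G=\rho G,\qquad \mM H=2\rho H,\qquad G'(u)=1,\qquad H'(u)=2G(u).
\end{equation}
Equivalently, $g'(u)=w'(u)=0$ and
\begin{equation}\label{eq:ode}
\mM G=\rho G,\qquad \mM w+m=\tfrac12\gamma b^2(G')^2.
\end{equation}
For $\Pi_u$ with $u>0$, it follows that $G=\phi_1/\phi_1'(u)$ and $H=2G(u)\phi_2/\phi_2'(u)$ on $[0,u]$, and that $g$ and $w$ are constant on $[u,\infty)$. The relevant barriers are those for which
\begin{equation}\tag{B}\label{eq:B}
V''(u^-)=0\qquad\text{and}\qquad V'(0^+)\ge1.
\end{equation}
The first condition is the barrier equation of \cite{CLYZ}; by \eqref{eq:ode}, it says that $m(u)=\gamma b^2/2$. The second follows from the concavity assumed in \cite[Theorem 4.2]{CLYZ}.

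De Finetti's barrier $x_0$ is the unique zero of the increasing function $\phi_1''$. Since $\phi_1''$ changes sign there and $\phi_1'(0)>\phi_1'(x_0)$, continuity shows that \eqref{eq:B} has a solution for all small $\gamma$.

\section{Gains from deviation}\label{sec:gain}

The gain against $\Pi_u$ is governed by the dimensionless numbers
\begin{equation}\label{eq:q}
q=\frac{\gamma b^2}{\rho}\,G''(u^-)=2\gamma\Big(G(u)-\frac a\rho\Big),\qquad \nu=\frac{2\rho b^2}{a^2}.
\end{equation}
Note that $q$ has the sign of $u-x_0$. We begin with two lemmas.

\begin{lemma}\label{lem:band}
Let $0\le l<u$ and $\gamma\ge2a/b^2$. The policy that reflects the surplus at $u$ and liquidates at levels in $[0,l]$ has $V'(l^+)<1$.
\end{lemma}

\begin{proof}
Let $x\in(l,u)$ and $\zeta=(Y-l)^+$. The martingale $e^{-2\alpha(x-l+W_{t\wedge\tau})}$ is bounded, $\tau$ is finite, and $\zeta\le D_\tau-l=x-l+W_\tau$. Hence, $\E(1-e^{-2\alpha\zeta})\le2\alpha(x-l)$. The function $f(y)=(1-e^{-2\alpha y})/(2\alpha)-y+\alpha y^2$ is strictly increasing on $[0,\infty)$, with $f(0)=0$. Therefore,
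\[
\E\big[(Y-l)-\alpha(Y-l)^2\big]\le\E(\zeta-\alpha\zeta^2)\le x-l-f(1)\,\P(\zeta\ge1).
\]
By the reflection principle, the surplus reaches $u$ before $l$ and before time $1$ with probability at least a constant times $x-l$. From $u$, the payoff is unbounded. Thus, $f(1)\P(\zeta\ge1)\ge c(x-l)$ for some $c>0$. Since $\gamma/2\ge\alpha$,
\[
V(x)-l\le(1-c)(x-l)+\tfrac\gamma2\big(G(x)-l\big)^2,
\]
and the last term is $O((x-l)^2)$.
\end{proof}

\begin{lemma}\label{lem:B}
There is a universal constant $\nu_*\in(0,4)$ such that, whenever $u>0$ satisfies \eqref{eq:B},
\begin{enumerate}
\item[(i)] $w'>0$ on $(0,u)$, and $w'''(u^-)=2\rho(1+q)/b^2>0$;
\item[(ii)] $\gamma<\min\{2a/b^2,\,6\rho/a\}$, and $-1<q<2$;
\item[(iii)] $q=0$ only if $\nu=\nu_*$.
\end{enumerate}
If $\nu=\nu_*$, then $u=x_0$ satisfies \eqref{eq:B}, with $q=0$, for all small $\gamma$.
\end{lemma}

\begin{proof}
(i) Differentiating \eqref{eq:ode} shows that $v=w'$ solves
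\[
\mM v-2\rho v=\psi:=\gamma b^2G'G''+\rho(2-G'),\qquad v(u)=v'(u)=0.
\]
This gives the formula for $w'''(u^-)$, since $\psi(u)=\rho(1+q)$. It also gives
\begin{equation}\label{eq:v}
v(x)=\frac{2}{b^2k_2}\int_x^ue^{\alpha(y-x)}\sinh\big(k_2(y-x)\big)\,\psi(y)\,dy.
\end{equation}
On $[0,u]$, we have $G'>0$ and $G'''>0$. Where $G''\ge0$, we have $G'\le1$, so $\psi>0$. On the initial interval on which $G''<0$,
\[
\psi'=\gamma b^2\big((G'')^2+G'G'''\big)-\rho G''>0.
\]
Thus, for some $z\in[0,u]$, $\psi<0$ on $[0,z)$ and $\psi>0$ on $(z,u]$. Because $v(0)\ge0$, \eqref{eq:v} forces $z<u$. Hence, $\psi(u)>0$ and $v>0$ on $[z,u)$. A non-positive interior minimum of $v$ in $(0,z)$ would give $\psi\ge0$ there, so $v>0$ on $(0,z)$ as well.

(ii) Lemma \ref{lem:band} with $l=0$ gives $\gamma<2a/b^2$, and (i) gives $q>-1$. Let $r=k_1-\alpha$, so that $\rho=ar+\frac12b^2r^2$ and $a/\rho<1/r$. We have $G(u)=(k_1\coth(k_1u)-\alpha)^{-1}<1/r$. Hence, $q<\gamma b^2r/\rho<\gamma b^2/a<2$.

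Next, $m(u)>0$ and $V(u)\ge u$ give $2u<G(u)+a/\rho<2/r$. Concavity of the square root gives $k_2-k_1\le r$. Since $H\ge G^2$ and $e^{-ku}\sinh(ku)/k$ decreases in $k$,
\[
\frac{H'(0)}{G'(0)}=\frac{H(u)}{G(u)}\cdot\frac{k_2\sinh(k_1u)}{k_1\sinh(k_2u)}\ge G(u)\,e^{-(k_2-k_1)u}\ge\frac{G(u)}e.
\]
Now $V'(0)=G'(0)-\frac\gamma2H'(0)>0$ yields $\gamma G(u)<2e$. With $q>-1$, we obtain $\gamma a/\rho<2e+\frac12<6$.

(iii) Write $s_j=\sqrt{1+j\nu}$, so that $k_j=\alpha s_j$ and $\alpha x_0=s_1^{-1}\ln\frac{s_1+1}{s_1-1}$. If $u=x_0$, then $G(u)=a/\rho$, and $V''(u^-)=0$ is equivalent to $H''(u^-)=2$. By \eqref{eq:bvp}, this says that
\[
\tanh(s_2\alpha x_0)=\frac{s_2(4+\nu)}{4+5\nu},
\]
which does not involve $\gamma$. The right side is less than $1$ exactly when $\nu<4$, because $(4+5\nu)^2-s_2^2(4+\nu)^2=2\nu^2(4-\nu)$. On $(0,4)$, define
\[
\Theta(\nu)=s_2\alpha x_0-\operatorname{artanh}\frac{s_2(4+\nu)}{4+5\nu}.
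\]
Then $\Theta(0^+)=\frac12\ln2$ and $\Theta(4^-)=-\infty$, and differentiation gives
\[
2s_1^2s_2\,\Theta'(\nu)=\alpha x_0-\frac{11+\nu}{4-\nu}.
\]
The right side decreases strictly from $+\infty$ to $-\infty$. Thus, $\Theta$ rises and then falls, and it has exactly one zero $\nu_*$. The last assertion follows because $G'(0)>1$ when $u=x_0$.
\end{proof}

Numerically, $\nu_*\approx1.457$. We now state the first main result.

\begin{theorem}\label{thm:gain}
Let $u>0$ satisfy \eqref{eq:B}, take $\Pi=\Pi_u$, and fix $x>0$. There are constants $c,C>0$, depending on $x$, $u$, and the model parameters, such that the following bounds hold for all small $\eps$.
\begin{enumerate}
\item If $x\ge u$ and $q\ne0$, then
\[
\frac{\rho b\,q^2}{28}\,\eps^{3/2}\le R_\eps(x)\le C\eps^{3/2}.
\]
Moreover, reflecting the surplus at $u+\theta b\sqrt t$ gains $\rho b\,\Phi(\theta)\eps^{3/2}+O(\eps^2)$, in which $\Phi(\theta)=q\theta/3+o(\theta)$ as $\theta\to0$.
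\item If $x<u$ or $q=0$, then $e^{-C/\eps}\le R_\eps(x)\le e^{-c/\eps}$.
\end{enumerate}
In each case, one deviation that does not depend on $\eps$ achieves the lower bound.
\end{theorem}

Here is the intuition. At distance $y$ below the barrier, paying one more unit costs $w'\approx\rho(1+q)y^2/b^2$, but it changes the conditional mean of $Y$ by about $G''(u^-)y$. This change can offset noise of size $\sqrt\eps$, so its benefit is of order $|q|y\sqrt\eps$. Cost and benefit balance when $y$ is of order $\sqrt\eps$. Paying $\sqrt\eps$ units at such levels gives a gain of order $\eps^{3/2}$.

\begin{proof}
The proof has four steps. Constants may change from line to line, but they never depend on $D$ or $\eps$ in the upper bounds.

\step{1} We prove the upper bounds.

Let $D$ be any strategy, and let $\omega$ be the oscillation of $W$ on $[0,\eps]$. For $s\in[0,D_{\eps^-})$, the $s$-th unit of dividends is paid at time $t_s=\inf\{t:D_t>s\}$ and at level $z_s=x+W_{t_s}-s$. Note that
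\begin{equation}\label{eq:level}
|z_s-(x-s)|\le\omega.
\end{equation}
Let $f(X)\circ dD$ be the image of the measure $f(z_s)\,ds$ under $s\mapsto t_s$. On $[0,\eps)$, define
\[
dA=\big(a-\rho G(X)\big)\mathbf 1_{\{X>u\}}\,dt-g'(X)\circ dD,\qquad
dK=\rho(X-u)^+dt+w'(X)\circ dD\ge0,
\]
and let $N=\int_0^{\eps\wedge\tau}e^{-\rho t}bG'(X_t)\,dB_t$. The functions $g$ and $w$ are $C^1$ and piecewise $C^2$. They satisfy \eqref{eq:ode} below $u$, and $m(z)=\frac12\gamma b^2-\rho(z-u)$ above $u$. It\^o's formula therefore gives
\begin{align*}
\Gamma&=G(x)+N+\int e^{-\rho t}\,dA,\\
e^{-2\rho\eps}\,\E\big[(g-w)(X_{\eps^-})\big]&=(g-w)(x)-\frac\gamma2\E(N^2)+\E\int e^{-2\rho t}(dA+dK).
\end{align*}
Substituting into \eqref{eq:J}, we obtain
\[
\Delta_\eps(x;D)=\E\int\big(e^{-\rho t}-e^{-2\rho t}-\gamma Ne^{-\rho t}\big)\,dA-\E\int e^{-2\rho t}\,dK-\frac\gamma2\V\Big(\int e^{-\rho t}\,dA\Big).
\]
Let $\xi=\rho\eps+\gamma|N|$, and let $\|A\|$ and $\|K\|$ denote total variations. For small $\eps$,
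\begin{equation}\label{eq:up}
\Delta_\eps(x;D)\le\E\big[\xi\|A\|-\tfrac12\|K\|\big].
\end{equation}

Set $\delta=(x\wedge u)/5$ and $\Omega_0=\{\omega+\xi\le\delta'\}$, in which $\delta'\le\delta$ is a sufficiently small constant. Since $G'$ is bounded, $\xi/\sqrt\eps$ and $\omega/\sqrt\eps$ have Gaussian tails, uniformly in $D$. Also, $\|A\|\le C(1+\omega)$. Thus, the complement of $\Omega_0$ contributes at most $e^{-c/\eps}$ to \eqref{eq:up}.

On $\Omega_0$, suppose first that some unit is paid at a level below $\delta$. By \eqref{eq:level}, all units $s\in[x-3\delta,x-2\delta]$ are then paid, at levels in $[\delta,4\delta]$. Lemma \ref{lem:B}(i) bounds $\|K\|$ below by a positive constant, while $\xi\|A\|\le C\delta'$. Hence, the integrand in \eqref{eq:up} is negative.

Suppose next that all units are paid at levels $z\ge\delta$. On $[\delta,u]$, we have $|g'(z)|\le C(u-z)$ and, by Lemma \ref{lem:B}(i), $w'(z)\ge c(u-z)^2$. For every $r>0$, it follows that
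\[
|g'(z)|\le Cr\mathbf 1_{[u-r,u]}(z)+Cw'(z)/r,\qquad z\ge\delta.
\]
By \eqref{eq:level}, at most $r+2\omega$ units are paid at levels in $[u-r,u]$. Moreover, $|a-\rho G(z)|\le\rho|q|/(2\gamma)+\rho(z-u)$ for $z>u$. Therefore,
\[
\|A\|\le C\eps+Cr(r+2\omega)+(1+C/r)\|K\|.
\]
Choose $r=4C\xi$ and $\delta'\le\frac14$. The integrand in \eqref{eq:up} is then at most a constant times $\xi(\eps+\xi^2+\xi\omega)$, whose expectation is $O(\eps^{3/2})$.

If $x<u$, take also $\delta'<(u-x)/2$, so that $X\le(x+u)/2$ on $\Omega_0$. If $q=0$, use $|g'(z)|\le C(u-z)^2$. In either case, the last bound improves to $\|A\|\le C\|K\|$. For small $\delta'$, the integrand is then non-positive on $\Omega_0$, and $R_\eps(x)\le e^{-c/\eps}$.

\step{2} We prove the lower bound of order $\eps^{3/2}$.

An initial payment of $x-u$ does not change the gain, so let $x=u$. By Lemma \ref{lem:B}(i) and \eqref{eq:q},
\[
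w(u-y)-w(u)=-\frac{\rho(1+q)}{3b^2}(y^+)^3+O(y^4),\qquad
g(u-y)-g(u)=\frac{\rho q}{2\gamma b^2}(y^+)^2+O(|y|^3).
\]
Consider a small strategy with $|D_t-b\,d_t|\le Ct$ before ruin, in which the pair $(B,d)$ is invariant under Brownian scaling. Put $y_t=d_t-B_t$, so that $u-X_t=by_t+O(t)$. By \eqref{eq:L},
\[
\E(L_\eps)=u+(a-\rho u)\eps+\rho b\,\E\int_0^\eps y_t\,dt+O(\eps^2).
\]
Up to a constant and an error of order $\eps^{3/2}$ in $L^2$, $\Gamma$ equals $bB_\eps+\frac{\rho q}{2\gamma}(y_\eps^+)^2$. In \eqref{eq:J}, the terms of order $\eps$ sum to $(m(u)-\frac12\gamma b^2)\eps=0$. By scaling, $\Delta_\eps(u;D)=\rho b\,\Phi\,\eps^{3/2}+O(\eps^2)$, in which
\begin{equation}\label{eq:Phi}
\Phi=\E\Big[\int_0^1y_t\,dt-\frac{1+q}3(y_1^+)^3-\frac q2B_1(y_1^+)^2\Big].
\end{equation}

Now pay $1-\eta$ times the prescribed dividends, with $\eta\le1$. That is, $d=(1-\eta)M$, in which $M_t=\sup_{s\le t}B_s$. The reflection principle gives $(M_1,B_1)=(UQ,(2U-1)Q)$. Here, $U$ is uniform on $[0,1]$, and $Q$ is independent of $U$ with density $\sqrt{2/\pi}\,r^2e^{-r^2/2}$. Thus, $y_1=(1-(1+\eta)U)Q$ and $\E(Q^3)=8\sqrt{2/\pi}$. Integrating over $U$ yields
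\begin{equation}\label{eq:eta}
\Phi=\frac23\sqrt{\frac2\pi}\times
\begin{cases}
\dfrac{q\eta}{(1+\eta)^2}-\dfrac{\eta^2}{1+\eta},&0\le\eta\le1,\\[2ex]
q\eta(1-\eta)^2-\eta^2(1-\eta),&\eta\le0.
\end{cases}
\end{equation}
Choose $\eta=q/4$, which lies in $(-\frac14,\frac12)$ by Lemma \ref{lem:B}(ii). The two cases become $\eta^2(3-\eta)/(1+\eta)^2$ and $\eta^2(1-\eta)(3-4\eta)$. Both are at least $\frac{10}9\eta^2$, so $\Phi>q^2/28$ when $q\ne0$.

\step{3} We compute the gain from the moving barrier.

In this case, $d_t=\sup_{s\le t}(B_s-\theta\sqrt s)$, and \eqref{eq:Phi} defines $\Phi(\theta)$. By \eqref{eq:eta}, $\Phi(0)=0$. Let $\sigma_t$ be the almost surely unique time at which $B$ attains its maximum on $[0,t]$. For $t\le1$, $d_t$ is $1$-Lipschitz in $\theta$, with derivative $-\sqrt{\sigma_t}$ at $\theta=0$. By dominated convergence, with $y=M_1-B_1$,
\[
\Phi'(0)=-\tfrac23\E(\sqrt{\sigma_1})+\E(\sqrt{\sigma_1}\,y^2)+q\,\E(\sqrt{\sigma_1}\,M_1y).
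\]
The variables $\sigma_1$, $M_1/\sqrt{\sigma_1}$, and $y/\sqrt{1-\sigma_1}$ are independent. The first has the arcsine law, and the other two have density $re^{-r^2/2}$; see \cite[Section 2.8]{KS}. Hence, $\Phi'(0)=-\frac4{3\pi}+\frac4{3\pi}+\frac q3$.

\step{4} We prove the exponential lower bound for every $x>0$.

We use the quadratic embedding of Zhou and Li \cite{ZL}. Let $y^*=G(x)+1/\gamma$, which exceeds $x$. Every square-integrable $Y'$ satisfies
\[
\E(Y')-\frac\gamma2\V(Y')\ge G(x)+\frac1{2\gamma}-\frac\gamma2\E\big[(Y'-y^*)^2\big],
\]
with equality for the payoff $Y$ of $\Pi_u$. Let $D$ follow $\Pi_u$ until the time $\sigma$ at which $L$ reaches $y^*$, and then liquidate. The payoff of $D^\eps$ is $y^*$ on $\{\sigma<\eps\}$ and $Y$ elsewhere. Therefore,
\[
\Delta_\eps(x;D)\ge\frac\gamma2\E\big[(Y-y^*)^2;\,\sigma<\eps\big]\ge\frac\gamma2e^{-2\rho\eps}\,\E\big[S(X_{\sigma^-});\,\sigma<\eps\big].
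\]
Consider the event that $|W_t-2y^*t/\eps|\le\delta$ for all $t\le\eps$. By the Cameron--Martin formula, it has probability at least $e^{-C/\eps}$. On this event, the surplus under $\Pi_u$ stays in $[3\delta,u]$. Also, $L_t\ge e^{-\rho t}(x+W_t)$ passes $y^*$ before time $\eps$, if $\eps$ is small. The bound follows because $S$ is continuous and positive on $[3\delta,u]$.
\end{proof}

\begin{remark}
A continuous deviation from $u$ that pays $O(t)$ by time $t$, as in \cite{CLYZ}, corresponds to $\eta=1$ in \eqref{eq:eta}. Its coefficient $\Phi$ is a positive multiple of $q-2<0$. Thus, such deviations lose at order $\eps^{3/2}$ and cannot reveal the gain in Theorem \ref{thm:gain}. On the other hand, the moving barrier is a feedback rule in $(x,t)$, so the gain does not require a path-dependent rule.
\end{remark}

\section{Equilibrium dividend policies}\label{sec:eq}

Theorem \ref{thm:gain} concerns barrier policies only. To extend its lower bounds to all policies, we show that there are no other equilibria.

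\begin{theorem}\label{thm:class}
Among the policies of Definition \ref{def:policy}, and in the sense of Definition \ref{def:eq}, the following statements hold.
\begin{enumerate}
\item If $\gamma\ge2a/b^2$, then $\Pi_0$ is the only equilibrium, and it is strong.
\item If $\gamma<2a/b^2$, then the equilibria are exactly the policies $\Pi_u$ with $u>0$ satisfying \eqref{eq:B}.
\end{enumerate}
\end{theorem}

The proof first recovers some regularity from the restart property alone. It then applies three deviations. Waiting yields the differential equation for $w$. A hedge excludes payments at a rate. A barrier that rises and returns yields smooth fit, without any knowledge of the policy at higher levels.

\begin{proof}
We proceed in seven steps.

\step{1} We show that the listed policies are equilibria.

For $\Pi_u$, this follows from Theorem \ref{thm:gain}. For $\Pi_0$, the payoff of $D^\eps$ is $L_\eps$. The surplus $X_0$ after the initial payment is deterministic, and the gain is zero if $X_0=0$. If $X_0>0$, then \eqref{eq:L} and right-continuity give
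\begin{equation}\label{eq:liq}
\lim_{\eps\downarrow0}\eps^{-1}\Delta_\eps(x;D)=a-\tfrac12\gamma b^2-\rho X_0,
\end{equation}
which is negative when $\gamma\ge2a/b^2$.

For the rest of the proof, let $\Pi$ be any equilibrium. Paying $x-z$ and then following $D^z$ gains $w(z)-w(x)$ for every $\eps$. Hence, $w$ is non-decreasing, and $0\le w\le g\le a/\rho$.

Let $D$ be a small strategy from $z>0$, and suppose that $g(X_\eps)-g(z)$ and $w(X_\eps)-w(z)$ are $O(\sqrt\eps)$ in $L^2$. Then \eqref{eq:J} gives
\begin{equation}\label{eq:test}
\Delta_\eps(z;D)=\E\big[w(X_\eps)\big]-w(z)+m(z)\eps-\frac\gamma2\V\big(bB_\eps+g(X_\eps)\big)+o(\eps).
\end{equation}
The same holds along any sequence $\eps\downarrow0$ on which these bounds hold.

\step{2} We divide the state space.

Call $z\ge0$ a \emph{ceiling} if, under $\Pi$, the surplus started from any $x\le z$ almost surely never exceeds $z$. Clearly, $0$ is a ceiling. For $z>0$, it suffices to check $x<z$. Indeed, from $z$, the surplus is below $z$ when $W$ first hits $-1/n$, and these times tend to zero. It follows that the ceilings form a closed set. We call the components $(l,u)$ of its complement \emph{gaps}.

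The surplus has no upward jumps, so $X_{t^-}=X_t=z$ at its first passage above $z$. By the restart property, a level at which $\Pi$ pays a lump sum cannot be passed. Thus, no lump sum starts in a gap. Also, each point of a gap has a neighborhood in which every level leads to every higher level with positive probability. By compactness, the same holds throughout the gap.

Suppose that $T\le\tau$ is a stopping time and that $X$ stays in an interval of length $\delta$ before $T$. Then $W$ cannot fall by more than $\delta$ before $T$, so $\P(T>n\delta^2)\le\P(W_{\delta^2}\ge-\delta)^n$. Let $Y_t$ be the value at time $t$ of the dividends paid strictly after $t$. Taking expectations in $Y=D_T+Y_T-\rho\int_0^TY_t\,dt$, we obtain
\begin{equation}\label{eq:dynkin}
g(x)=\E_x\Big[g(X_T)+\int_0^T\big(a-\rho G(X_t)\big)\,dt\Big],\qquad \E_x(T)\le C\delta^2,
\end{equation}
with $C$ uniform for bounded $\delta$.

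\step{3} We establish regularity within a gap.

We use the classical scale-function argument; see \cite[Section VII.3]{RY}. Fix $[x_1,x_2]$ inside a gap, and let $h(x)$ be the probability of leaving $(x_1,x_2)$ at $x_2$. This function is non-decreasing, and $h(x_1)=0$. It is positive on $(x_1,x_2]$. Otherwise, every visit to some $x$ would be followed by a return to $x_1$ before $x_2$, and $x_2$ could never be reached.

The process $-e^{-2\alpha X}$ is a supermartingale. Optional stopping on subintervals shows that $h$ is a convex function of $-e^{-2\alpha x}$. Thus, on $(x_1,x_2)$, the right derivative is $h'=e^{-2\alpha x}\kappa$, with $\kappa$ positive and non-decreasing. Where $\kappa$ is locally constant, $e^{-2\alpha X}$ is a local martingale, so no dividends are paid.

Suppose that $F$ and $f$ are locally bounded Borel functions on $(x_1,x_2)$ and that
\[
F(x)=\E_x\Big[F(X_T)+\int_0^Tf(X_t)\,dt\Big]
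\]
for exit times $T$ from compact subintervals. By the It\^o--Tanaka formula, the martingale $h(X)$ has quadratic variation $\int b^2h'(X)^2\,dt$. Choose $\Psi$ with a locally Lipschitz derivative and $\Psi''\circ h=-2f/(bh')^2$. By It\^o's formula, $\Psi\circ h$ satisfies the same identity as $F$, so $F-\Psi\circ h$ is affine in $h$. Consequently, $F$ is locally a difference of convex functions, and, as measures,
\begin{equation}\label{eq:measure}
F'=h'\chi_F,\qquad \mM F+f=\tfrac12b^2e^{-2\alpha x}\chi_F\,d\kappa,
\end{equation}
for a locally Lipschitz function $\chi_F$.

By \eqref{eq:dynkin}, this applies to $F=g$ and $f=a-\rho G$. In the gap, the martingale $\E(Y\mid\mathcal F_t)=L_t+e^{-\rho t}g(X_t)$ then has quadratic variation $\int e^{-2\rho t}b^2G'(X_t)^2\,dt$. Adding this quadratic variation to $\V(Y\mid\mathcal F_t)=e^{-2\rho t}S(X_t)$ gives a martingale. Hence, \eqref{eq:measure} applies to $F=S$ and $f=b^2(G')^2-2\rho S$. Combining the two cases and using $w'\ge0$, we obtain
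\begin{equation}\label{eq:lambda}
\lambda:=\mM w+m-\tfrac12\gamma b^2(G')^2=\tfrac12b^2e^{-2\alpha x}\chi_w\,d\kappa\ge0.
\end{equation}

\step{4} We show that \eqref{eq:ode} holds in every gap, and that $w'$ has only isolated zeros there.

Fix $z$ in a gap, and let $G'_\pm$ be the one-sided derivatives of $G$ at $z$. First, take $D\equiv0$; compare the smooth-fit argument for stopping in \cite{BWZ}. We have
\begin{align*}
\E\int_0^\eps G'(X_t)^2\,dt&=\frac{(G'_+)^2+(G'_-)^2}2\,\eps+o(\eps),\\
\V\big(bB_\eps+g(X_\eps)\big)&=b^2\Big(\frac{(G'_+)^2+(G'_-)^2}2-\frac{(G'_+-G'_-)^2}{2\pi}\Big)\eps+o(\eps),
\end{align*}
in which the integral is stopped on leaving a neighborhood of $z$. The expected occupation density up to time $\eps$ is at least $c\sqrt\eps$ within distance $\sqrt\eps$ of $z$. Thus, \eqref{eq:test}, \eqref{eq:lambda}, and the It\^o--Tanaka formula give
\[
\Delta_\eps(z;0)\ge c\sqrt\eps\,\lambda\big([z-\sqrt\eps,z+\sqrt\eps]\big)+\frac{\gamma b^2}{4\pi}(G'_+-G'_-)^2\eps+o(\eps).
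\]
Since $\Pi$ is an equilibrium, $G$ is $C^1$, and the distribution function of $\lambda$ has derivative zero everywhere. Hence, $\lambda=0$, $w$ is $C^2$, and the second equation in \eqref{eq:ode} holds.

Next, suppose that $w'(z)=0$. Then $w''(z)=0$, and so $m(z)=\frac12\gamma b^2G'(z)^2$. Take the hedge $D_t=\theta b\sup_{s\le t}(\pm B_s)$, with $\theta>0$. Since $\E(B_1M_1)=\frac12$ and $\V(M_1)=1-\frac2\pi$, \eqref{eq:test} gives
\[
\lim_{\eps\downarrow0}\frac{\Delta_\eps(z;D)}\eps=\frac{\gamma b^2}2\Big(\pm\theta\,G'(z)g'(z)-\theta^2\big(1-\tfrac2\pi\big)g'(z)^2\Big).
\]
This must be non-positive for both signs and all $\theta>0$. Therefore, $G'(z)\in\{0,1\}$.

If distinct zeros $z_n$ of $w'$ converged to $z$, then eventually $G'(z_n)=G'(z)$, and so $m(z_n)=m(z)$. This contradicts $m'(z)=\rho(G'(z)-2)\ne0$. Thus, the zeros are isolated. By \eqref{eq:lambda}, $d\kappa$ is carried by them, and no dividends are paid elsewhere in the gap. By \eqref{eq:measure}, $\mM G=\rho G$ away from these zeros. Since $G$ is $C^1$, the equation holds throughout the gap.

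\step{5} We determine the behavior at the ends of a gap $(l,u)$.

No solution of $\mM G=\rho G$ satisfies $x\le G\le x+a/\rho$ on a half-line, so $u<\infty$. The solutions of \eqref{eq:ode} extend analytically past $u$, so $w'>0$ just below $u$.

A lump sum from $z$ to $z'$ gives $w(z)=w(z')$, while $w$ increases strictly on gaps. Hence, no lump sum enters or crosses a gap. By Skorokhod's lemma, the surplus is reflected at $u$. Therefore, $G$ and $H$ are left-continuous at $u$, and \eqref{eq:bvp} holds. They are also right-continuous at $l$: as $x\downarrow l$, the time to reach $l$ and the dividends paid before that time tend to zero in probability, and all moments of $Y$ stay bounded.

We claim that
\begin{equation}\label{eq:fit}
m(u)=\tfrac12\gamma b^2.
\end{equation}
Let $\mu=m(u)-\frac12\gamma b^2=-\frac12b^2w''(u^-)$. Since $w'\ge0$ and $w'(u^-)=0$, we have $\mu\ge0$. Starting from $u$, reflect the surplus at $u+b\beta(t)$, in which $\beta(t)=\sqrt t\,\sin^2(\pi\log_2t)$. At the times $\eps=2^{-n}$, we have $X_\eps\le u$, so the policy above $u$ plays no role. By \eqref{eq:test} and scaling, along these times,
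\[
\frac{\Delta_\eps(u;D)}\eps\longrightarrow\mu\Big(1-\E\Big[\big(\sup_{s\le1}(B_s-\beta(s))-B_1\big)^2\Big]\Big).
\]
The variable being squared lies in $[0,M_1-B_1)$ almost surely, and $\E[(M_1-B_1)^2]=1$. Thus, the limit is positive unless $\mu=0$, which proves \eqref{eq:fit}.

\step{6} We identify the lowest gap.

Let $u<u'$ be the upper ends of two gaps in a bounded set. From $u'$, the surplus stays in $[u,u']$ until it equals $u$. By \eqref{eq:dynkin}, $g(u')-g(u)\le C(u'-u)^2$. By \eqref{eq:fit}, however,
\begin{equation}\label{eq:two}
g(u')-g(u)=u'-u+2\big(w(u')-w(u)\big)\ge u'-u.
\end{equation}
Hence, $u'-u\ge1/C$, and the gaps are locally finite in number.

Suppose that $[z,z']$ consists of ceilings, and that $z$ is $0$ or the upper end of a gap. From $x\in[z,z']$, the surplus is non-increasing until it reaches $z$. Since $W$ has infinite variation on every time interval, this takes no time. Thus, $\Pi$ pays $x-z$ immediately, and $g$ and $w$ are constant on $[z,z']$.

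If there is no gap, then $\Pi=\Pi_0$. Otherwise, let $(l,u)$ be the lowest gap. Then $\Pi$ liquidates on $[0,l]$. On $[l,u]$, $G$ and $H$ solve \eqref{eq:bvp} with $G(l)=l$ and $H(l)=l^2$, so they agree with the moments of the policy in Lemma \ref{lem:band}. If $\gamma\ge2a/b^2$, that lemma contradicts the monotonicity of $w$. This proves statement 1.

If $\gamma<2a/b^2$, then $\Pi$ cannot liquidate on a neighborhood of $0$, because waiting at a small surplus would be profitable, as in \eqref{eq:liq}. Hence, the lowest gap has the form $(0,u)$. By \eqref{eq:fit} and the monotonicity of $w$, $u$ satisfies \eqref{eq:B}. By Lemma \ref{lem:B}(i) and Step 4, nothing is paid in $(0,u)$.

\step{7} We exclude a second gap, which completes the proof that $\Pi=\Pi_u$.

Let $\bar a=a-\rho G(u)$. Since $q>-1$, we have $\bar a<\rho/(2\gamma)$. Since $G\ge V$, we have $\bar a\le m(u)=\frac12\gamma b^2$. Together with $\gamma<6\rho/a$, these bounds imply that, if $\bar a>0$,
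\begin{equation}\label{eq:abar}
\bar a^2<\rho b^2/4\qquad\text{and}\qquad \alpha\bar a/\rho<3.
\end{equation}

Suppose that $(l,u')$ is the next gap. Then $g(l)=g(u)$, and \eqref{eq:two} gives $g(u')-g(l)\ge u'-l$. On this gap, $\mM G'=\rho G'$, so $G'$ has no positive interior maximum. As $G'(u')=1$, the subset of $[l,u']$ on which $G'>1$ is a non-empty interval $[l,z)$. It follows that $g(z)-g(l)\ge z-l$. Also, $G'(z)=1$ and $G''(z^-)\le0$, so $\rho G(z)\le a$. Therefore,
\[
2\rho(z-l)\le\rho\big(G(z)-G(l)\big)\le\bar a.
\]
In particular, $\bar a>0$, and $t:=2\alpha(z-l)\le\alpha\bar a/\rho<3$.

On $[l,z]$, we have $\mM g=\rho G-a\ge-\bar a$ and $g'(z)=0$. Hence, $g'(x)\le(\bar a/a)(e^{2\alpha(z-x)}-1)$. We average this over $[l,z]$, and use \eqref{eq:abar} and the inequality $e^t-1-t\le2t^2$ for $0\le t\le3$:
\[
1\le\frac{g(z)-g(l)}{z-l}\le\frac{\bar a}a\cdot\frac{e^t-1-t}t\le\frac{2\bar a^2}{\rho b^2}<\frac12.
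\]
This is a contradiction.
\end{proof}

Combining the two theorems gives the lower bound for all policies.

\begin{theorem}\label{thm:main}
Let $0<\gamma<2a/b^2$. Among the policies of Definition \ref{def:policy}, and in the sense of Definition \ref{def:eq}, the following statements hold.
\begin{enumerate}
\item No policy is a strong equilibrium.
\item Every equilibrium is of order $p$ for all $p\in[1,3/2)$. If $2\rho b^2/a^2\ne\nu_*$, no policy is an equilibrium of order $3/2$.
\item If $2\rho b^2/a^2=\nu_*$ and $\gamma$ is small, then $\Pi_{x_0}$ is an equilibrium of every order.
\item An equilibrium exists if $\gamma$ is small, and none exists if $\gamma\ge6\rho/a$.
\end{enumerate}
\end{theorem}

\begin{proof}
A strong equilibrium, or an equilibrium of any order $p\ge1$, is an equilibrium. By Theorem \ref{thm:class}, it equals $\Pi_u$ for some $u$ satisfying \eqref{eq:B}. Statements 1--3 now follow from Theorem \ref{thm:gain} and Lemma \ref{lem:B}. Statement 4 follows from Lemma \ref{lem:B}(ii) and the last paragraph of Section \ref{sec:model}.
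\end{proof}

\section{Numerical examples}\label{sec:num}

The rounded values below come from the closed forms in Section \ref{sec:model}; no proof depends on them.

First, take the parameters of \cite[Section 5]{CLYZ}: $a=1$, $b=0.25$, and $\rho=0.2$. Then $\nu=0.025$ and $x_0\approx0.314$. Liquidation is the unique equilibrium for $\gamma\ge32$. There is no equilibrium in our sense for $1.2\le\gamma<32$, which covers most of the interval $(0.1397,32)$ left open there. For $\gamma=0.13$, their barrier $u\approx0.3232$ gives $q\approx0.002$. Thus, the manager gains slightly by letting the barrier rise.

Second, take $a=2$, $b^2=2$, and $\rho=3$, so that $\nu=3$ and $x_0\approx0.549$. The barrier $u=0.45$ satisfies \eqref{eq:B} for $\gamma\approx0.812$, with $V'(0^+)\approx1.13$ and $q\approx-0.176$. Here, the equilibrium barrier lies below de Finetti's, and the manager gains by lowering it further. In both examples, as Theorem \ref{thm:gain} predicts, the profitable movement is away from the risk-neutral barrier.

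\section{Conclusions}\label{sec:con}

We tested stationary Markov dividend policies against all adapted deviations. The two kinds of equilibria found in \cite{CLYZ} pass this test, and no other kind does. The liquidation result improves to a unique, strong equilibrium. For barriers, the denominator $\eps$ in the equilibrium condition can be replaced by $\eps^p$ for every $p<3/2$. Apart from one parameter ratio, it cannot be replaced by $\eps^{3/2}$, and no positive barrier is a strong equilibrium.

We have not shown that \eqref{eq:B} has at most one solution, nor found the best constant in the $\eps^{3/2}$ bound. It would also be interesting to know whether the same lower bound holds for time-dependent policies.

\small
\begin{thebibliography}{99}

\bibitem{BWZ} E.~Bayraktar, Z.~Wang, and Z.~Zhou. Equilibria of time-inconsistent stopping for one-dimensional diffusion processes. \emph{Mathematical Finance}, 33, 2023. arXiv:2201.07659.

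\bibitem{BM} T.~Bj\"ork and A.~Murgoci. A general theory of Markovian time inconsistent stochastic control problems. Working paper, 2010.

\bibitem{BLR} A.~Bodnariu, K.~Lindensj\"o, and N.~Rodosthenous. Time-inconsistent singular control problems: Reflection and absolutely continuous controls with exploding rates. arXiv:2507.04836, 2025.

\bibitem{CLYZ} J.~Cao, D.~Li, V.~R.~Young, and B.~Zou. Equilibrium strategies for singular dividend control problems under the mean-variance criterion. \emph{SIAM Journal on Control and Optimization}, 2026. arXiv:2511.08433.

\bibitem{CGLL} Y.~Cao, G.~Guan, Z.~Liang, and X.~Luo. Equilibrium singular dividend control under ambiguity aggregation of heterogeneous discount rates. arXiv:2606.25461, 2026.

\bibitem{DJJ} M.~Dai, Y.~Jia, and H.~Jin. Dynamic mean-variance portfolio selection with transaction costs. Working paper, 2024.

\bibitem{DGLL} R.~Dai, G.~Guan, Z.~Liang, and X.~Luo. Time-inconsistent singular control problems with a running minimum process. arXiv:2605.19914, 2026.

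\bibitem{dF} B.~de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Transactions of the XVth International Congress of Actuaries}, 2:433--443, 1957.

\bibitem{GS} H.~U.~Gerber and E.~S.~W.~Shiu. Optimal dividends: Analysis with Brownian motion. \emph{North American Actuarial Journal}, 8(1):1--20, 2004.

\bibitem{HJ} X.~D.~He and Z.~L.~Jiang. On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM Journal on Control and Optimization}, 59, 2021.

\bibitem{HZ} Y.-J.~Huang and Z.~Zhou. Strong and weak equilibria for time-inconsistent stochastic control in continuous time. \emph{Mathematics of Operations Research}, 46, 2021. arXiv:1809.09243.

\bibitem{KS} I.~Karatzas and S.~E.~Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.

\bibitem{LLY} Z.~Liang, X.~Luo, and F.~Yuan. Equilibria for time-inconsistent singular control problems. \emph{SIAM Journal on Control and Optimization}, 62, 2024. arXiv:2310.09198.

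\bibitem{LLZ} Z.~Liang, X.~Luo, and J.~Zhang. Equilibrium for regular-singular control under mean-variance criterion: A unified approach via control laws. arXiv:2607.26635, 2026.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.

\bibitem{ZL} X.~Y.~Zhou and D.~Li. Continuous-time mean-variance portfolio selection: A stochastic LQ framework. \emph{Applied Mathematics and Optimization}, 42:19--33, 2000.

\end{thebibliography}

\end{document}
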